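# Exact rates of almost sure convergence of plug-in estimates for distortion risk measures under i.i.d. sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the empirical plug-in estimate of a distortion risk measure based on i.i.d. data. The distortion function is arbitrary, and the distribution only needs to have finite risk. For every nondecreasing normalizing sequence with $a_{2n}=O(a_n)$, we determine the almost sure upper limit of the normalized error up to a constant factor, in terms of three deterministic quantities. This gives necessary and sufficient conditions for strong consistency, for Marcinkiewicz–Zygmund laws and for the bounded law of the iterated logarithm, as well as a formula for the optimal polynomial rate. For piecewise Hölder continuous distortion functions we also treat Gaussian smoothing, under a moment condition and a regularity condition at the jumps.

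**Key words and phrases.** Distortion risk measure, L-statistic, plug-in estimation, Marcinkiewicz–Zygmund law, law of the iterated logarithm, smoothing

**MSC 2020 subject classification.** 60F15, 62G30, 91G70

## 1 Introduction

An insurer who prices a claim by a risk measure has to estimate the claim distribution first, and will want to know how fast the resulting premium approaches the true one. We answer this question for distortion risk measures and i.i.d. observations.

A distortion function is a nondecreasing càdlàg function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Write $\bar x:=1-x$ and $\bar g:=1-g$. The associated risk measure is

$$\rho_g(F):=\int_{-\infty}^0 g(F(t))\,dt-\int_0^\infty \bar g(F(t))\,dt. \tag{1}$$

It is defined on the class $\mathbb F_g$ of distribution functions (df) for which both integrals are finite. Let $X_1,X_2,\dots$ be i.i.d. with df $F\in\mathbb F_g$, let $\hat F_n$ be the empirical df, and set

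$$D_n:=\rho_g(\hat F_n)-\rho_g(F).$$

Let $P_\varepsilon$ denote convolution with the centered normal law of variance $\varepsilon\ge0$.

Our starting point is Theorem 3.5 of Zähle [16]. There $g$ is piecewise Hölder-$\beta$-continuous, say with $\beta\le1$. The df $F$ has tails of order $O(|t|^{-\gamma})$ with $\gamma>1/\beta$, has a positive derivative at the quantiles where $g$ jumps, and is Lipschitz continuous if smoothing is used. The conclusion is that almost surely

$$|\rho_g(P_{\varepsilon_n}\hat F_n)-\rho_g(F)|=O(n^{-r}+\varepsilon_n^{s}),\qquad r<\min\Big\{\frac\beta2,\beta-\frac1\gamma\Big\},\quad s<\frac\beta2-\frac1{2\gamma}. \tag{2}$$

Remark 3.6 of [16] leaves open whether the rate is optimal for $\beta<1$. Later, Zähle [17, Theorem 3.4] obtained $n^rD_n\to0$ for $r<1/2$ when $g$ has local Lipschitz constant $O((x\bar x)^{\beta-1})$ and $\int(F\bar F)^s\,dt<\infty$ for some $s<\beta-r$.

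Since $\rho_g(\hat F_n)$ is an L-statistic, the classical theory also applies. Van Zwet [12] proved strong consistency under integrability conditions. Mason [8] characterized it for certain classes of weights, and Norvaiša [10] gave sufficient as well as necessary conditions for absolutely continuous $g$. Wellner [13] proved a law of the iterated logarithm. Necessary and sufficient conditions for such laws are known when $g'$ is Lipschitz continuous [6, 7]. Mason and Shorack [9] characterized asymptotic normality for regularly varying $g'$.

Each of these results restricts $g$. Theorem 3.1 below determines $\limsup a_n|D_n|$, up to a constant factor, for every $g$, every $F\in\mathbb F_g$ and every nondecreasing $(a_n)$ with $a_{2n}=O(a_n)$. The function $g$ may be singular or have a dense set of jumps, and $F$ may have atoms, gaps and irregular tails. We know of no earlier characterization in this generality. As consequences we find the optimal polynomial rate for each pair $(g,F)$, settle the question from [16], and sharpen both terms in (2). Censored data are not considered.

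Section 2 introduces the deterministic quantities, Section 3 states the results, and Section 4 proves them. Appendix A contains two exponential inequalities, and Appendix B a converse Borel–Cantelli lemma.

## 2 Regularity of $\rho_g$ at $F$

The error has three sources: extreme observations, fluctuations of the remaining observations, and bias. As usual, $F^\leftarrow(u):=\inf\{t:F(t)\ge u\}$ and $F^\to(u):=\inf\{t:F(t)>u\}$.

The effect of one extreme observation at stage $n\ge2$ is measured by

$$Y_n:=g(1/n)\big(F^\leftarrow(1/n)-X_1\big)_++\bar g(1-1/n)\big(X_1-F^\to(1-1/n)\big)_+ .$$

For the fluctuations, let $\mu:=dg$. Let $\nu$ be the image under $F$ of Lebesgue measure on $\{0<F<1\}$, so that $\nu([a,b))=F^\leftarrow(b)-F^\leftarrow(a)$. On $(0,1)\times[0,1]$ define

$$M(du,dv):=\nu(du)\,\mu(dv),\qquad d(u,v):=v\log\frac vu+\bar v\log\frac{\bar v}{\bar u}.$$

For $k\ge0$, the *block* $B_k$ consists of the pairs with $u\le1/2$ and $u\vee v\in(2^{-k-1},2^{-k}]$, together with those with $u>1/2$ and $\bar u\vee\bar v\in(2^{-k-1},2^{-k}]$. Put $\Psi_k(s):=M(B_k\cap\{d\le s\})$, which is finite by (12) below, and

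$$W_j(p,s):=\sup\Big\{\sum_{k<j}\sqrt{t_k\wedge1}\;\Psi_k\big((t_k\vee1)s\big):\ t_k\ge0,\ \sum_{k<j}t_k\le p\Big\}. \tag{3}$$

We abbreviate $W_j(p):=W_j(p,2^{-j})$. This modulus describes the fluctuations that have probability about $e^{-p}$ at sample size $2^j$. Its form is modeled on the moment estimates of Gluskin and Kwapień [3]. It is nondecreasing in $p$ and $s$, and replacing $t_k$ by $Lt_k$ shows that

$$W_j(Lp,s)\le\sqrt L\;W_j(p,Ls),\qquad L\ge1. \tag{4}$$

The bias is expressed by a clipped Bernstein polynomial. With $S$ binomial with parameters $(n,u)$, let

$$g_n(u):=\begin{cases}0,&u<1/n,\\ \mathbb E\,g\big((S/n)\wedge2u\big),&1/n\le u\le1/2,\\ \mathbb E\,g\big((S/n)\vee(2u-1)\big),&1/2<u\le1-1/n,\\ 1,&u>1-1/n,\end{cases}$$

and $b_n:=\int_{\mathbb R}\big(g_n(F(t))-g(F(t))\big)\,dt$. This is finite for $F\in\mathbb F_g$, even if $D_n$ has no expectation.

## 3 Rates for the plug-in estimate of $\rho_g(F)$

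### 3.1 Empirical df

Call a sequence $(p_j)$ *admissible* if $p_j\ge1$ and $\sum_je^{-p_j}<\infty$. Given $(a_n)$, and with $\inf\emptyset:=\infty$, define

$$\theta_1:=\inf\Big\{\delta>0:\sum_n\mathbb P[a_nY_n>\delta]<\infty\Big\},$$

$$\theta_2:=\inf_{(p_j)\text{ admissible}}\ \limsup_{j\to\infty}a_{2^j}W_j(p_j),\qquad \theta_3:=\limsup_{n\to\infty}a_n|b_n|.$$

**Theorem 3.1 (Exact rate of convergence)** *Suppose that*

(a) *$g$ is a distortion function, and $X_1,X_2,\dots$ are i.i.d. with df $F\in\mathbb F_g$,*

(b) *$(a_n)$ is positive and nondecreasing, and $a_{2n}\le Ka_n$ for all $n$.*

*Then there is a constant $C_K\in[1,\infty)$, depending only on $K$, such that almost surely*

$$C_K^{-1}(\theta_1+\theta_2+\theta_3)\le\limsup_{n\to\infty}a_n|D_n|\le C_K(\theta_1+\theta_2+\theta_3). \tag{5}$$

*In particular, $a_nD_n\to0$ almost surely if and only if all three $\theta_i$ vanish, and $(a_nD_n)$ is almost surely bounded if and only if all three are finite.*

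**Remark 3.2** The choices $a_n=1$, $a_n=n^r$ and $a_n=(n/\log\log(n\vee16))^{1/2}$ give the three characterizations named in the abstract. Like $\theta_1$, the constant $\theta_2$ comes from a series test. If $I_j(x):=\inf\{p:W_j(p)>x\}$, then $\theta_2$ is the infimum of all $\delta>0$ with $\sum_j\exp(-I_j(\delta/a_{2^j}))<\infty$. ◇

For the polynomial order of the error, $W_j$ and $b_n$ can be replaced by a single integral. With $\sigma_n:=(F\bar F/n)^{1/2}$, let

$$\omega_n:=\int_{\{1/n\le F\le1-1/n\}}\big(g(F+\sigma_n)-g(F-\sigma_n)\big)\,dt,$$

$$r_*:=\min\Big\{\sup\Big\{r:\sum_n\mathbb P[Y_n>n^{-r}]<\infty\Big\},\ \liminf_{n\to\infty}\frac{\log(1/\omega_n)}{\log n}\Big\}.$$

**Theorem 3.3 (Optimal exponent)** *Suppose that condition* (a) *of Theorem 3.1 holds, and let $r>0$.*

(i) *If $\sum_n\mathbb P[Y_n>\delta n^{-r}]<\infty$ for some $\delta>0$ and $\omega_n=O(n^{-r})$, then $D_n=O((\log\log n/n)^r)$ almost surely.*

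(ii) *If $D_n=O(n^{-r})$ with positive probability, then the series in* (i) *converges for some $\delta$, and $\omega_n=O(n^{-r}\log n)$.*

*Hence, almost surely, $n^rD_n\to0$ if $r<r_*$, and $\limsup n^r|D_n|=\infty$ if $r>r_*$.*

**Example 3.4** Let $0<\beta<1$ and $\gamma>1/\beta$. Let $g(x)$ be proportional to $x^\beta+(x-1/2)_+^\beta$, and let $F$ have density $\frac\gamma2|t|^{-\gamma-1}\mathbb 1_{\{|t|\ge1\}}$. All assumptions of [16, Theorem 3.5] hold.

Since $F=1/2$ on $[-1,1]$, we have $\omega_n\ge cn^{-\beta/2}$. Moreover, $Y_n\ge cn^{1/\gamma-\beta}$ on the event $\{X_1\le F^\leftarrow(1/(2n))\}$, which has probability $1/(2n)$. Thus $r_*\le\min\{\beta/2,\beta-1/\gamma\}$. This answers the question in [16, Remark 3.6]: under the assumptions made there, the bound on $r$ in (2) cannot be raised. ◇

### 3.2 Smoothed empirical df

**Theorem 3.5 (Rate under a moment condition)** *Let $0<\beta\le\alpha\le1$ and $0<r<\min\{\alpha/2,\beta\}$, and let $X_1,X_2,\dots$ be i.i.d. with df $F$. Suppose that*

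(a) *$g$ is a convex combination of finitely many functions $\mathbb 1_{[y_i,1]}$, $y_i\in(0,1)$, and a distortion function $g_0$ satisfying*

$$|g_0(u)-g_0(v)|\le C|u-v|^\alpha\min\{u\vee v,\bar u\vee\bar v\}^{\beta-\alpha},\qquad u\ne v, \tag{6}$$

(b) *$F$ has a positive derivative at each point $F^\leftarrow(y_i)$,*

(c) *$\mathbb E|X_1|^{1/(\beta-r)}<\infty$.*

*Then, if $0\le\varepsilon_n\to0$, we have almost surely*

$$|\rho_g(P_{\varepsilon_n}\hat F_n)-\rho_g(F)|=o(n^{-r})+O\big(\sqrt{\varepsilon_n\log(1/\varepsilon_n)}\big), \tag{7}$$

*where the last term is zero for $\varepsilon_n=0$. Conversely, if $F\in\mathbb F_g$ and $g(x)\wedge\bar g(1-x)\ge cx^\beta$ for some $c>0$, then* (c) *is necessary for $D_n=O(n^{-r})$ almost surely.*

For $\alpha=\beta$, condition (6) is the Hölder condition of [16]. For $\alpha=1$ it corresponds to the condition of [17]. The tail assumptions of both papers imply a moment of order strictly larger than $1/(\beta-r)$. Also, (7) needs no Lipschitz continuity of $F$, and its smoothing term is $O(\varepsilon_n^s)$ for all $s<1/2$.

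## 4 Proofs of the main results

Throughout, $N:=2^j$ and $m_k:=N2^{-k}$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 4.1–4.3 and the appendices they are absolute unless stated otherwise. We write $\xi^\circ:=\xi-\mathbb E\xi$.

### 4.1 Preliminaries

We may take $X_i=F^\leftarrow(U_i)$ with i.i.d. uniform $U_i$, whose empirical df is denoted by $G_n$. With $\iota_v(x):=\mathbb 1_{\{x\ge v\}}$, formula (1) gives

$$D_n=\int\chi_n\,dM,\qquad \chi_n(u,v):=\iota_v(G_n(u))-\iota_v(u). \tag{8}$$

A pair is *crossed* at time $n$ if $\chi_n(u,v)\neq0$. In that case $v$ lies between $u$ and $G_n(u)$. By the Hewitt–Savage law, $\Theta:=\limsup a_n|D_n|$ is almost surely constant.

The reflection $(u,v,U_i)\mapsto(\bar u,\bar v,\bar U_i)$ replaces $g$ by $\bar g(1-\cdot)$. Almost surely it changes only the sign of (8), provided $\iota_v(x)$ is redefined as $\mathbb 1_{\{x>v\}}$, $v\in[0,1)$. We allow both versions of $\iota_v$ below. For both, $\iota_v(0)=0$, $\iota_v(1)=1$ and $g(x)=\int\iota_v(x)\,\mu(dv)$.

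It is therefore enough to study the half $u\le1/2$, omitting the line $u=1/2$ in the reflected problem. From now on $B_k,\Psi_k,W_j,b_n,\omega_n,\theta_i$ refer to this half, $Y_n=g(1/n)\nu([U_1,1/n))$, and $D_n^-:=\int_{\{u\le1/2\}}\chi_n\,dM$. The symbols $D_n$ and $\Theta$ keep their meaning. We shall prove

$$\limsup_n a_n|D_n^--b_n|\le C_K(\theta_1+\theta_2)\quad\text{a.s.}, \tag{9}$$

$$\theta_1+\theta_2\le C_K\Theta. \tag{10}$$

For $i=1,2$, the original $\theta_i$ lies between the maximum and the sum of its values for the two halves. Here we use that the minimum of two admissible sequences is admissible. So (9), (10) and the triangle inequality imply Theorem 3.1.

We use the elementary bounds

$$\frac{(u-v)^2}{2(u\vee v)}\le d(u,v)\le\frac{(u-v)^2}{u\bar u},\qquad v\log\frac vu-v\le d(u,v)\le v\log\frac vu, \tag{11}$$

the last two for $u<v$. They show that every $(u,v)\in B_k$ with $Nd(u,v)\le t$ satisfies

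$$|u-v|\le2^{-k}\sqrt{2t/m_k},\qquad u\ge2^{-k-1}e^{-1-2t/m_k}. \tag{12}$$

In particular, $u>2^{-k-2}$ if $t\le m_k/32$. Since $(G_n(u))_n$ is a reverse martingale, Doob's inequality gives Chernoff's bound in the form

$$\mathbb P[\chi_n(u,v)\ne0\text{ for some }n\ge n_0]\le e^{-n_0d(u,v)}. \tag{13}$$

The identity $\iota_v(G_n(u)\wedge2u)-\iota_v(u)=\iota_v(2u)\chi_n(u,v)$ yields

$$b_n=\int_{\{1/n\le u\le1/2\}}\iota_v(2u)\,\mathbb E\chi_n\,dM-\int_{(0,1/n)}g\,d\nu. \tag{14}$$

As $d(u,v)\le2/n$ for $v\le u<1/n$, it follows that

$$|b_n|\le e^2\int_{\{v\le2u\le1\}}e^{-nd}\,dM. \tag{15}$$

**Lemma 4.1** *Let $\theta_1<\delta<\infty$. There is a summable sequence $\eta_k\in(0,1/16]$ such that*

$$e_k:=\mu([0,2^{-k}])\,\nu([\eta_k2^{-k},2^{-k}\wedge\tfrac12])\le K\delta/a_{2^k}\quad\text{for large }k.$$

*Let $M'$ be the restriction of $M$ to $\bigcup_k(B_k\cap\{u\ge\eta_k2^{-k}\})$, and define $\Psi_k',W_j'$ from $M'$. Then $M'(B_k)\le e_k$. Moreover, there is an admissible $(p_j^*)$ such that $\Psi_k(t/N)=\Psi_k'(t/N)$ for all $k<j$ and $t\le p_j^*$.*

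**Proof** For $k\ge2$ let $q_k:=\mathbb P[a_{2^k}\mu([0,2^{-k}])\nu([U_1,2^{-k}])>K\delta]$, and put $q_0=q_1=0$. For $2^{k-1}\le n<2^k$ we have $q_k\le\mathbb P[a_nY_n>\delta]$. Hence $\sum2^kq_k<\infty$.

Put $\eta_k:=(2^kq_k+2^{-k})\wedge\frac1{16}$. For large $k$ we have $\eta_k2^{-k}>q_k$. The bound on $e_k$ follows because $\nu([u,2^{-k}])$ is nonincreasing in $u$.

Finally, let
$$p_j^*:=\min_{k<j}2^{j-k-1}\log\frac1{2e\eta_k}\ge1.$$
Then $\sum_je^{-p_j^*}\le\sum_k\sum_{i\ge0}(2e\eta_k)^{2^i}<\infty$, and (12) gives the last assertion. □

### 4.2 Proof of Theorem 3.1: upper bound

The main step is a maximal inequality that does not depend on the number of blocks. Its proof uses chaining with brackets in the spirit of Ossiander [11].

**Lemma 4.2** *Let $M$ be any finite measure on $\bigcup_{k<j}B_k$, and define $\Psi_k,W_j$ from it. Suppose that $p\ge1$, $\kappa\ge0$ and*

$$W_j(p,L/N)\le L^\kappa\quad\text{for all }L\ge1. \tag{16}$$

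*Then, with $C$ depending only on $\kappa$,*

$$\mathbb P\Big[\max_{N\le n<2N}\Big|\int\chi_n^\circ\,dM\Big|>C\Big]\le Ce^{-p}.$$

**Proof** Constants may depend on $\kappa$. Let $c_0\in(0,1]$ be the constant of Lemma A.2.

*Step 1: splitting the blocks.* Put

$$w_k:=\int_{B_k}e^{-c_0Nd/8}\,dM=\frac{c_0}8\int_0^\infty e^{-c_0t/8}\,\Psi_k(t/N)\,dt.$$

If $0\le y_k\le1$ and $\sum y_k^2\le p$, then $\sum y_k\Psi_k(t/N)\le(t\vee1)^\kappa$ by (16). Hence $\sum y_kw_k\le C$.

Let $i_k\in\{1,\dots,j\}$ be the position of $w_k$ in a decreasing arrangement, and set
$$z_k:=\min\{i_k,j-k\}/p.$$
Fix $z_*\ge2$ so large that $(2/c_0)\log z\le2^z/32$ and $\lceil18\log_2z\rceil\le z$ for all $z\ge z_*$. Let $\mathcal R:=\{k<j:z_k\ge z_*\}$. Each positive integer equals $pz_k$ for at most two $k$. Thus at most $Cp$ indices lie outside $\mathcal R$, and $\sum_{\mathcal R}z_k^{-2}\le Cp$. Moreover,

$$w_k\le\frac{C}{p\sqrt{z_k}}\quad(k\in\mathcal R),\qquad V:=\sum_{k\in\mathcal R}w_k^2\le\frac Cp. \tag{17}$$

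For the first bound, take $y=\sqrt{p/i_k}$ on the $i_k$ largest weights. For the second, take $y_k=w_k\min\{\sqrt{p/V},1/\max_{\mathcal R}w\}$ on $\mathcal R$.

Set $\tau_k:=(2/c_0)\log z_k$ on $\mathcal R$ and $\tau_k:=0$ otherwise. Let $R_k:=B_k\cap\{Nd<\tau_k\}$, which is empty for $k\notin\mathcal R$. Then $\sum_{k<j}e^{-c_0\tau_k}\le Cp$. For $k\in\mathcal R$ we have

$$M(R_k)\le z_k^{1/4}w_k\le Cp^{-1}z_k^{-1/4}. \tag{18}$$

Also $\tau_k\le m_k/32$, because $z_k\le j-k$. Hence $2^{-k-2}<u\le2^{-k}$ on $R_k$.

*Step 2: pairs outside the sets $R_k$.* Let $T_k$ and $T$ be as in Lemma A.2. By (4) and (16), the pairs outside $\bigcup R_k$ that are crossed during $[N,2N)$ have mass at most

$$\sum_{k<j}\mathbb 1_{\{T_k\ge\tau_k\}}\Psi_k(T_k/N)\le W_j(T)\le(1+T/p)^{\kappa+1/2}.$$

Since $\mathbb Ee^{c_0T}\le e^{Cp}$, this bound has expectation at most $C$, and it is at most $C$ with probability at least $1-e^{-p}$. It remains to treat $\sum_{k\in\mathcal R}\xi_k(n)^\circ$, where $\xi_k(n):=\int_{R_k}\chi_n\,dM$.

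*Step 3: oscillation in time.* Let $k\in\mathcal R$ and $0\le l\le j-k$. Let $J\subset[N,2N)$ be a dyadic interval of length $N2^{-l}$ with left endpoint $n'$. Let $O_k(J)$ be the mass of those pairs in $R_k$ for which $n\mapsto\chi_n(u,v)$ is not constant on $J$. We claim that

$$\|O_k(J)\|_2\le C2^{-l/12}w_k. \tag{19}$$

Fix $(u,v)\in R_k$, and put $t:=Nd(u,v)$ and $S_n:=n(G_n(u)-v)$. If $\chi_n$ is not constant on $J$, then $|S_{n'}|\le\max_{n\in J}|S_n-S_{n'}|$. By Kolmogorov's inequality and (12), this maximum is at most
$$2^{-l/3}\sqrt{m_k}+2^{-l}\sqrt{2tm_k}$$
outside an event of probability $2^{-l/3}$. The atoms of the shifted binomial variable $S_{n'}$ have probability at most $C/\sqrt{m_k}$, and $m_k\ge2^l$. So the probability that $\chi_n$ is not constant on $J$ is at most $C2^{-l/3}(1+\sqrt t)$.

By (13) it is also at most $e^{-t}$. Taking the geometric mean bounds it by $C2^{-l/6}e^{-t/4}$, and Minkowski's inequality gives (19). In the same way, (13) gives $\|\xi_k(N)\|_2\le w_k$.

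*Step 4: chaining.* For $k\in\mathcal R$ put $l_k:=\lceil18\log_2z_k\rceil\le j-k$. Given $n\in[N,2N)$, let $J_l$ be the dyadic interval of length $N2^{-l}$ containing $n$, and let $n_l$ be its left endpoint. With $k$ ranging over $\mathcal R$,

$$\begin{aligned}\Big|\sum_k\xi_k(n)^\circ\Big|\le{}&\Big|\sum_k\xi_k(N)^\circ\Big|+\sum_{l\ge1}\Big|\sum_{k:\,l_k\ge l}\big(\xi_k(n_l)-\xi_k(n_{l-1})\big)^\circ\Big|\\&+\sum_{l\ge1}\Big|\sum_{k:\,l_k=l}O_k(J_l)^\circ\Big|+2\sum_k\mathbb E\,O_k(J_{l_k}).\end{aligned}$$

By (17) and (19), the last term is at most $C\sum w_kz_k^{-3/2}\le Cp^{-1}\sum z_k^{-2}\le C$.

Regard the first term as belonging to level $l=0$. As $n$ varies, at most $2^{l+1}$ inner sums occur at level $l$. Their $k$th summands are $k$-local in the sense of Appendix A. They are bounded by $Cp^{-1}2^{-l/72}$, by (18) and $l_k\ge l$. Their variances add up to at most $Cp^{-1}2^{-l/6}$, by (17) and (19).

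Apply Lemma A.1 with $y=p+l$. Outside an event of probability $\sum_l2^{l+2}e^{-p-l}\le Ce^{-p}$, every inner sum at every level $l$ is at most $C(1+l)2^{-l/72}$ in absolute value. Summing over $l$ finishes the proof. □

**Proof of (9)** Let $\theta_1+\theta_2<\delta<\infty$, and use the notation of Lemma 4.1. Choose an admissible $(p_j)$ and $j_0$ such that $W_i(p_i)\le\delta/a_{2^i}$ and $e_i\le K\delta/a_{2^i}$ for $i\ge j_0$. The sequence $\hat p_j:=\min_{i\le j}(p_i+j-i)$ is again admissible.

Let $l\ge0$ be an integer and $i:=j-2l-2$. If $i\ge j_0$, then $\hat p_j\le2^{l+2}p_i$, and (4) gives

$$W_j'(\hat p_j,2^l/N)\le2^{l/2+1}\Big(W_i(p_i)+\sum_{i\le k<j}e_k\Big)\le2^{l/2+1}(2l+3)K^{2l+3}\,\delta/a_N.$$

If $i<j_0$, we bound the left-hand side by $\sum_{k<j}e_k=O(j)$. Since $a_N\le K^ja_1$, for large $j$ this is at most $(2K)^{j-j_0}\delta/a_N\le(2K)^{2l+2}\delta/a_N$.

So, for large $j$, the measure $a_NM'/(C_K\delta)$ satisfies (16) on the blocks $k<j$, with $p=\hat p_j$ and with $\kappa$ depending only on $K$. By Lemma 4.2 and the Borel–Cantelli lemma, almost surely for large $j$,

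$$\max_{N\le n<2N}\Big|\sum_{k<j}\int_{B_k}\chi_n^\circ\,dM'\Big|\le C_K\delta/a_N. \tag{20}$$

We next remove the truncation. Doob's inequality gives $\mathbb P[\sup_nG_n(\eta_k2^{-k})>2^{-k-1}]\le2\eta_k$. Apply the Borel–Cantelli lemma, and use the strong law for the finitely many exceptional $k$. Almost surely, for all large $n$,

$$G_n(\eta_k2^{-k})\le2^{-k-1}\quad\text{for every }k\ge0.$$

A pair removed from $B_k$ has $v>2^{-k-1}$, so it is not crossed at such times. If $N\le n<2N$, the case $k=j$ gives $G_n(\eta_j/N)=0$. The part of $\bigcup_{k\ge j}B_k$ where $u\ge\eta_j/N$ has mass $e_j$. Therefore

$$\Big|D_n^--\sum_{k<j}\int_{B_k}\chi_n\,dM'+\int_{(0,\eta_j/N)}g\,d\nu\Big|\le e_j. \tag{21}$$

Finally we compare the centering with (14). No removed pair contributes to the first integral in (14). A pair in $B_k$, $k<j$, that is omitted from that integral either lies in $B_{j-1}$ or has $v\ge2u$. In the second case $Nd\ge m_k/16$ by (11). Hence, by (13),

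$$\Big|b_n-\sum_{k<j}\int_{B_k}\mathbb E\chi_n\,dM'+\int_{(0,\eta_j/N)}g\,d\nu\Big|\le2e_j+e_{j-1}+\sum_{k<j}e_k\exp(-m_k/16).$$

For large $j$ this is at most $C_K\delta/a_N$. Indeed, $a_Ne_k\le K^{j-k+1}\delta$ for $j_0\le k\le j$, and $a_N\exp(-m_k/16)\to0$ for each fixed $k$. Together with (20), (21) and $a_n\le Ka_N$, this proves (9). □

### 4.3 Proof of Theorem 3.1: lower bound

Cancellation in (8) is ruled out by Harris' inequality (see [2]): two bounded, coordinatewise nonincreasing functions of independent real random variables have nonnegative covariance. For a set $E$ of finite mass put
$$\xi_E:=\int_E\iota_v(G_N(u))\,dM\in[0,M(E)].$$
Both $\xi_E$ and $D_N-\xi_E$ are nonincreasing in each $U_i$.

**Lemma 4.3** *Let $k<j$, $t\ge1$ and $E:=B_k\cap\{Nd\le t\}$. Then each of the events $\{\xi_E=0\}$ and $\{\xi_E=M(E)\}$ has probability at least $e^{-Ct}$.*

**Proof** Write $x:=2^{-k}$, $y:=x\wedge\frac12$ and $m:=m_k$. Let $A\ge8$ be a large absolute constant.

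First let $t\le m/A^2$. By (12), on $E$ we have $u\in[x/4,y]$ and $|u-v|\le x\sqrt{2t/m}$. Put $\eta:=A\sqrt{t/m}\le1$, and give the $U_i$ the density
$$1\pm\eta\big(\mathbb 1_{[0,x/4]}-\mathbb 1_{[y,y+x/4]}\big).$$
Its df is $H(u)=u\pm\eta x/4$ on $[x/4,y]$. Under the new law, (24) shows that $\sup_{u\le y}|G_N(u)-H(u)|\le Cx/\sqrt m$ with probability at least $1/2$. For $A$ large, this event forces $\pm(G_N(u)-v)>0$ throughout $E$.

The likelihood ratio has second moment $(1+\eta^2x/2)^N\le e^{A^2t/2}$. By the Cauchy–Schwarz inequality, the event has probability at least $e^{-A^2t/2}/4$ under the original law.

Now let $t>m/A^2$. Then $\mathbb P[\xi_E=0]\ge(1-y)^N\ge e^{-2m}\ge e^{-Ct}$.

On $E$ we have $u\ge u_0:=(x/2)e^{-1-2t/m}$. So $\xi_E=M(E)$ as soon as $\ell:=(m+1)\wedge N$ observations fall in $[0,u_0]$. Split the sample into $\ell$ groups, each of size at least $1/(4x)$. Each group meets $[0,u_0]$ with probability at least $u_0/(8x)$. Thus $\mathbb P[\xi_E=M(E)]\ge(u_0/(8x))^{2m}\ge e^{-Ct}$. □

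**Lemma 4.4** *There are absolute constants $c>0$ and $C_1\ge1$ such that $\mathbb P[|D_N|\ge cW_j(p)]\ge e^{-C_1p}$ for all $j\ge1$ and $p\ge1$.*

**Proof** By monotonicity we may assume that $p$ is an integer exceeding a large absolute constant. Intersect $\{\xi_E\ge y_1\}$ with the event that $D_N-\xi_E$ is at least a fixed median, and $\{\xi_E\le y_0\}$ with the event that it is at most that median. Harris' inequality gives

$$\mathbb P\Big[|D_N|\ge\frac{y_1-y_0}2\Big]\ge\frac12\min\big\{\mathbb P[\xi_E\ge y_1],\,\mathbb P[\xi_E\le y_0]\big\}. \tag{22}$$

Let $\Gamma$ be the supremum defining $W_j(p)$, restricted to $t_k\in\{0\}\cup[1,\infty)$. Let $E_k:=B_k\cap\{Nd\le1\}$ and $w_k:=M(E_k)$. From $\{0,\dots,j-1\}$ delete the $p$ indices with the largest $w_k$ (all indices if $j\le p$), and also the at most four indices with $m_k<32$. Call the remaining set $\mathcal R$, and put $V:=\sum_{\mathcal R}w_k^2$. Then

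$$W_j(p)\le3\Gamma+\sqrt{pV},\qquad w_k\le\Gamma/p\quad(k\in\mathcal R).$$

Suppose that $\sqrt{pV}\le32\Gamma$. Choose $(t_k)$ attaining at least $\Gamma/2$ in the definition of $\Gamma$. Let $E$ be the union of the sets $B_k\cap\{Nd\le t_k\}$ with $t_k\ge1$. By Lemma 4.3 and Harris' inequality, both $\{\xi_E=0\}$ and $\{\xi_E=M(E)\}$ have probability at least $e^{-Cp}$. Since $M(E)\ge W_j(p)/70$, the claim follows from (22).

Suppose that $\sqrt{pV}>32\Gamma$. Let $E:=\bigcup_{\mathcal R}E_k$ and $\lambda:=\sqrt{p/V}$, so that $\lambda w_k\le1/32$ on $\mathcal R$. Lemma 4.3 gives $\operatorname{Var}\xi_{E_k}\ge cw_k^2$, and hence $\mathbb E\exp(\pm\lambda\xi_{E_k}^\circ)\ge\exp(c\lambda^2w_k^2)$. By (12), $\xi_{E_k}$ is $k$-local. Harris' inequality and Lemma A.1 now give, respectively,

$$\mathbb E\exp(\pm\lambda\xi_E^\circ)\ge e^{cp},\qquad \mathbb E\exp(\pm2\lambda\xi_E^\circ)\le e^{Cp}.$$

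By the Paley–Zygmund inequality, $\mathbb P[\pm\lambda\xi_E^\circ\ge cp-\log2]\ge e^{-Cp}/4$ for both signs. Since $p$ is large and $p/\lambda=\sqrt{pV}\ge W_j(p)/2$, the claim again follows from (22). □

**Proof of (10)** Let $\Theta<\delta<\infty$. Almost surely, only finitely many of the events $A_n:=\{a_n|D_n|>\delta\}$ occur.

The event $\{U_1,\dots,U_{n-1}\ge1/n\}$ has probability at least $1/e$. On it, regard $D_n$ as a function $D_n(y)$ of $U_n=y$. For $y<1/n\le y'$ we have
$$D_n(y)-D_n(y')\ge g(1/n)\,\nu([y,1/n)).$$
Thus $A_n$ occurs either for all $y'\ge1/n$, or for all $y$ with $a_ng(1/n)\nu([y,1/n))>2\delta$. In both cases its conditional probability is at least $\mathbb P[a_nY_n>2\delta]$, a number that does not exceed $1/n$. Lemma B.1(i) yields $\theta_1\le2\delta$. We may therefore use Lemma 4.1 with $3\delta$.

Let $\pi_j:=\mathbb P[A_{2^j}]$. By Lemma B.1(ii), $\sum\pi_j^2<\infty$. Put $q_j:=\min\{j,(2C_1)^{-1}\log(1/\pi_j)\}$. For large $j$ we have $q_j\ge1$ and $\pi_j<e^{-C_1q_j}$. Lemma 4.4 then implies $W_j(q_j)\le C\delta/a_{2^j}$.

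Fix an integer $l$ with $2^l\ge4C_1$. The sequence given for large $j$ by $p_j:=\min\{2^lq_{j-l},p_j^*\}$ is admissible. By Lemma 4.1 and (4),

$$W_j(p_j)=W_j'(p_j)\le2^{l/2}\Big(W_{j-l}(q_{j-l})+\sum_{j-l\le k<j}e_k\Big)\le C_K\delta/a_{2^j}$$

for large $j$. Hence $\theta_2\le C_K\delta$. This proves (10) and completes the proof of Theorem 3.1. □

### 4.4 Proof of Theorem 3.3

In this and the next subsection, constants may depend on $g$, $F$ and the exponents.

(i) Lemma 4.1 with $a_n=n^r$ gives $e_k\le C2^{-kr}$. Let $\Phi(s):=M'\{d\le s\}$. Suppose that $(u,v)\in B_k$, $2^{-k}\ge4/n$ and $d(u,v)\le1/(16n)$. Then (11) gives $u>2^{-k-2}\ge1/n$ and $(u-v)^2<u\bar u/n$. Therefore

$$\Phi\Big(\frac1{16n}\Big)\le\omega_n+\sum_{k:\,2^{-k}<4/n}e_k\le Cn^{-r}.$$

As $M'$ is finite, $\Phi(s)\le Cs^r$ for all $s>0$.

For the admissible sequence $p_j:=\min\{p_j^*,1+2\log j\}$ we get $W_j(p_j)\le\Phi(p_j/N)\le C(p_j/N)^r$. By (15),
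$$|b_n|\le e^2\int_0^\infty\Phi(t/n)e^{-t}\,dt\le Cn^{-r}.$$
Now apply Theorem 3.1 with $a_n=(n/\log\log(n\vee16))^r$.

(ii) By Theorem 3.1 with $a_n=n^r$, both $\theta_1$ and $\theta_2$ are finite. The first fact is the series condition. Since admissible sequences tend to infinity, the second gives $W_j(2)=O(2^{-jr})$. For $2^{j-1}\le n<2^j$, all pairs counted by $\omega_n$ lie in blocks $k<j$ and have $d\le1/n\le2/N$. Hence $\omega_n\le jW_j(2)$. □

### 4.5 Proof of Theorem 3.5

Put $q:=1/(\beta-r)$ and $Q(u):=\nu([u,1/2])$. Condition (6) implies that $g_0$ is Hölder-$\beta$-continuous. Since $q\beta>1$, condition (c) gives $F\in\mathbb F_g$. As $\rho_g$ is affine in $g$, we may treat $g_0$ and the jumps separately.

*Step 1: $g=g_0$, no smoothing.* We apply Theorem 3.1 with $a_n=n^r$. From $n^rY_n\le Cn^{-1/q}Q(U_1)$ and $Q\in L^q$ we get $\theta_1=0$.

Let $\zeta:=\frac12\min\{r,\alpha/2-r\}$. The sequence $2^{-k/q}Q(2^{-k})$ lies in $\ell^q$. By convolution with $2^{-\zeta|k|}$, it has a positive majorant $(x_k)\in\ell^q$ with $x_k\le2^{\zeta|k-j|}x_j$ for all $k,j$. In particular, $Q(2^{-k}e^{-y})\le Cx_k2^{k/q}e^{2y}$ for $y\ge0$. By (6) and (12), for $t\ge1$ and all $k\ge0$,

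$$\begin{aligned}N^rM\big(B_k\cap\{Nd\le t,\ u\ge2^{-k}e^{-y}\}\big)&\le Cte^{2y}x_k\,m_k^r\min\{1,m_k^{-\alpha/2}\}\\&\le Cte^{2y}x_j\,2^{-\zeta|k-j|}.\end{aligned} \tag{23}$$

Taking $y=\log4$ and using (15), we obtain $N^r|b_n|\le Cx_j$ for $N\le n<2N$. So $\theta_3=0$.

Fix $\delta>0$, apply Lemma 4.1, and put $p_j:=\min\{p_j^*,q\log(1/x_j)\}$ for large $j$. This sequence is admissible. By (12), inequality (23) with $t=p_j$ and $y=2+2p_j/m_k$ bounds $N^r\Psi_k(p_j/N)$. Thus the blocks with $m_k\ge8q$ contribute at most $Cp_jx_j^{1/2}=o(1)$ to $N^rW_j(p_j)$. The boundedly many other blocks contribute at most $C\delta$, by Lemma 4.1. Hence $\theta_2=0$, and $n^rD_n\to0$ almost surely.

*Step 2: smoothing.* Let $0<\varepsilon\le1/2$, $z:=(r^{-1}\log(1/\varepsilon))^{1/2}$, $h:=z\sqrt\varepsilon$ and $\eta:=2\varepsilon^{1/(2r)}$. Let $Z$ be standard normal, so that $\mathbb P[|Z|>z]\le\eta$. Let $H_n$ be the convolution of $\hat F_n$ with the law of $\sqrt\varepsilon Z\mathbb 1_{\{|Z|\le z\}}$. Then $\hat F_n(\cdot-h)\le H_n\le\hat F_n(\cdot+h)$, and so $|\rho_{g_0}(H_n)-\rho_{g_0}(\hat F_n)|\le h$.

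The $q$th absolute moments of $\hat F_n$ are almost surely bounded. By Markov's inequality,
$$|P_\varepsilon\hat F_n(t)-H_n(t)|\le\min\{\eta,C'|t|^{-q}\},$$
with a finite random $C'$ that does not depend on $n$ or $\varepsilon$. Consequently,

$$|\rho_{g_0}(P_\varepsilon\hat F_n)-\rho_{g_0}(H_n)|\le C\int\min\{\eta,C'|t|^{-q}\}^\beta\,dt=O(\eta^{r})=O(\sqrt\varepsilon).$$

This proves (7) for $g_0$.

*Step 3: jumps.* Take $\varepsilon=\varepsilon_n$, with $h=\eta=0$ if $\varepsilon_n=0$, and let $\eta':=\eta+\|\hat F_n-F\|_\infty$. Then
$$F(\cdot-h)-\eta'\le P_{\varepsilon_n}\hat F_n\le F(\cdot+h)+\eta'.$$
By (b), the $y_i$-quantiles of $P_{\varepsilon_n}\hat F_n$ and $F$ differ by $O(h+\eta')$. Since $\eta\le2\varepsilon_n$ and $\|\hat F_n-F\|_\infty=o(n^{-r})$ almost surely, (7) follows.

*Step 4: necessity.* If $D_n=O(n^{-r})$ almost surely, then $\theta_1<\infty$. Lemma 4.1 and the lower bound on $g$ give $\nu([2^{-k-1},2^{-k}])=O(2^{k/q})$. Hence $Q(1/n)=O(n^{1/q})$. Since $Q(U_1)\le Q(1/n)+Y_n/g(1/n)$, we get $\sum_n\mathbb P[Q(U_1)>Cn^{1/q}]<\infty$ for some $C$. So $Q\in L^q$. Together with its reflected version, this is (c). □

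## A Exponential inequalities for the uniform empirical df

A random variable is called *$k$-local* if it is measurable with respect to the indicators $\mathbb 1_{\{U_i\le u\}}$ with $i\le2N$ and $2^{-k-2}\le u\le2^{-k}$. The first lemma is a variant of Bernstein's inequality for Markov chains with a spectral gap (cf. [4, 5]). It uses Witsenhausen's tensorization of maximal correlation [14].

**Lemma A.1** *Let $f_k$ be finitely many centered random variables such that $f_k$ is $k$-local, $|f_k|\le b$ and $\sum\mathbb Ef_k^2\le V$. Then $\mathbb E\exp(\lambda\sum f_k)\le e^{C\lambda^2V}$ whenever $|\lambda|b\le1/16$. Consequently, for all $y>0$,*

$$\mathbb P\Big[\Big|\sum f_k\Big|>C\big(\sqrt{Vy}+by\big)\Big]\le2e^{-y}.$$

**Proof** By Hölder's inequality and rescaling, we may assume that $k$ runs through one residue class modulo 4, that $\lambda=1$, and that $|f_k|\le1/4$. Let $\mathcal P_k:=\sigma(U_i\vee2^{-k-2}:i\le2N)$. If $h\in L^2$ is $(k+4)$-local, then $\mathbb E[h|\mathcal P_k]$ depends only on the indicators $\mathbb 1_{\{U_i\le2^{-k-2}\}}$, so it is $k$-local. Moreover,

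$$\operatorname{Var}\mathbb E[h|\mathcal P_k]\le\tfrac14\operatorname{Var}h.$$

To see this, first let $h$ depend on one coordinate. After subtracting a constant, $h$ vanishes outside $[0,x]$, where $x=2^{-k-4}$. The left-hand side then equals $(\mathbb Eh)^2(1-4x)/(4x)$, while $\operatorname{Var}h\ge(\mathbb Eh)^2(1-x)/x$. The general case follows from Hoeffding's orthogonal decomposition, because the conditional expectation acts coordinatewise.

Let $h_k:=\mathbb E[\exp(\sum_{l>k}f_l)\,|\,\mathcal P_k]$. Then $h_{k-4}=\mathbb E[e^{f_k}h_k\,|\,\mathcal P_{k-4}]$, so $h_k$ is $k$-local by downward induction. Put $a:=\mathbb Eh_k$, $s:=\|h_k^\circ\|_2$ and $\sigma:=\|f_k\|_2$. Using $\mathbb Ee^{f_k}\le1+\sigma^2$ and $\|e^{f_k}-1\|_2\le2\sigma$, we find

$$\mathbb E[e^{f_k}h_k]\le a(1+\sigma^2)+2\sigma s,\qquad\|e^{f_k}h_k-a\|_2\le2\sigma a+e^{1/4}s.$$

Therefore

$$\|h_{k-4}\|_2^2\le a^2+\tfrac12s^2+C\sigma as+C\sigma^2(a^2+s^2)\le(1+C\sigma^2)\|h_k\|_2^2.$$

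This also holds for $k<4$ if $\mathcal P_{k-4}$ is taken to be trivial. Iteration proves the first assertion, and Markov's inequality gives the second. □

Doob's inequality for the martingale $u\mapsto(G_n(u)-u)/\bar u$, together with symmetry about $1/2$, gives the standard bound

$$\mathbb E\sup_{u\le x}|G_n(u)-u|^2\le Cx/n. \tag{24}$$

**Lemma A.2** *There are an absolute constant $c_0\in(0,1]$ and random variables $T_k\ge0$, $k<j$, with the following properties. Every pair in $B_k$ crossed at some time in $[N,2N)$ satisfies $Nd\le T_k$. For all numbers $\tau_k\ge0$, the sum $T:=\sum_{k<j}(T_k\vee1)\mathbb 1_{\{T_k\ge\tau_k\}}$ satisfies*

$$\mathbb Ee^{c_0T}\le C\exp\Big(C\sum_{k<j}e^{-c_0\tau_k}\Big).$$

**Proof** For all $k\ge0$ put
$$\Delta_k:=\max_{n\le2N}\sup_{u\le2^{-k}}n|G_n(u)-u|,\qquad Z_k:=\min\{\Delta_k^2/m_k,\Delta_k\}.$$
By (24) and Doob's inequality in $n$, we have $\mathbb E\Delta_k\le C\sqrt{m_k}$.

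*Step 1.* We show that for $0\le\lambda_k\le1/4$,

$$\mathbb E\exp\Big(\sum_k\lambda_k\Delta_k\Big)\le\exp\Big(C\sum_k(\lambda_k\sqrt{m_k}+\lambda_k^2m_k)\Big). \tag{25}$$

By monotone convergence we may assume that the sum $S:=\sum\lambda_k\Delta_k$ has finitely many terms. We use Yurinskii's martingale decomposition [15]. Let $S^{(i)}$ arise from $S$ by replacing $U_i$ with 1. Then $|S-S^{(i)}|\le\Lambda(U_i)$, where $\Lambda(u):=\sum_k\lambda_k\mathbb 1_{\{u\le2^{-k}\}}$.

The $i$th martingale difference of $S$ is the conditionally centered version of $\mathbb E[S-S^{(i)}|U_1,\dots,U_i]$. With $\phi(x):=e^x-1-x$, it follows that $\log\mathbb Ee^{S-\mathbb ES}\le2N\,\mathbb E\phi(\Lambda(U_1))$.

For $u\in(2^{-l-1},2^{-l}]$, telescope over the sums $\lambda_k+\dots+\lambda_l$ and use $\phi'(x)\le xe^x$. This gives
$$\phi(\Lambda(u))\le\sum_{k\le i\le l}\lambda_k\lambda_ie^{(l-k+1)/4}.$$
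Since $e^{1/4}<\sqrt2$,

$$\mathbb E\phi(\Lambda(U_1))\le C\sum_{k\le i}(\lambda_k2^{-k/2})(\lambda_i2^{-i/2})\Big(\frac{e^{1/4}}{\sqrt2}\Big)^{i-k}\le C\sum_k\lambda_k^22^{-k}.$$

This proves (25).

*Step 2.* Let $I$ be a finite set of indices and $t_k\ge0$. Take $\lambda_k=c\min\{1,\sqrt{t_k/m_k}\}$ for $k\in I$, with $c$ small, and $\lambda_k=0$ otherwise. The inequality $Z_k\ge t_k$ implies $\lambda_k\Delta_k\ge ct_k$. So (25) gives, for an absolute $c_1>0$,
$$\mathbb P[Z_k\ge t_k\text{ for all }k\in I]\le\prod_{k\in I}Ce^{-2c_1t_k}.$$
Summing over $I\subset\{0,\dots,j-1\}$ and over $t_k\in\tau_k+\mathbb N_0$, we get

$$\mathbb E\exp\Big(c_1\sum_{k<j}(Z_k+1)\mathbb 1_{\{Z_k\ge\tau_k\}}\Big)\le\prod_{k<j}(1+Ce^{-c_1\tau_k}). \tag{26}$$

*Step 3.* For $k<j$ define $V_k:=m_k\,\#\{l\ge k:\Delta_l\ge m_k/4\}$ and $T_k:=\max\{8Z_k,V_k\}$. Let $(u,v)\in B_k$ be crossed during $[N,2N)$. Then $N|u-v|\le\Delta_k\wedge m_k$.

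If $u>2^{-k-2}$, then (11) gives $Nd\le8Z_k$. Otherwise $u\in(2^{-i-1},2^{-i}]$ for some $i\ge k+2$, and $\Delta_l\ge N(v-u)\ge m_k/4$ for $k\le l\le i$. Then (11) gives $Nd\le m_k(i-k+1)\le V_k$. This proves the first property.

Interchanging sums and summing a geometric series gives $\sum_{k<j}V_k\le8\sum_l\Delta_l\mathbb 1_{\{\Delta_l\ge m_l/4\}}$. Since $V_k$ is either 0 or at least 2, we obtain

$$T\le8\sum_{k<j}(Z_k+1)\mathbb 1_{\{Z_k\ge\tau_k/8\}}+32\sum_{l<j}Z_l\mathbb 1_{\{Z_l\ge m_l/16\}}+8\sum_{l\ge j}\Delta_l.$$

Apply (26) to the first two sums and (25) to the third. Since $\sum_{l<j}e^{-c_1m_l/16}\le C$ and $\sum_{l\ge j}\sqrt{m_l}\le C$, Hölder's inequality yields the second property. □

## B A converse Borel–Cantelli lemma

Part (i) below is a standard consequence of Lévy's extension of the Borel–Cantelli lemma. The entropy argument in part (ii) goes back to Csiszár [1].

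**Lemma B.1** *Suppose that almost surely only finitely many of the events $A_j$ occur.*

(i) *Let $(A_j)$ be adapted to a filtration $(\mathcal F_j)$, and let $q_j\ge0$ be numbers. If the events $E_j:=\{\mathbb P[A_j|\mathcal F_{j-1}]\ge q_j\}$ satisfy $a:=\inf_j\mathbb P[E_j]>0$, then $\sum q_j<\infty$.*

(ii) *If each $A_j$ is a permutation invariant event of $U_1,\dots,U_{2^j}$, then $\sum\mathbb P[A_j]^2<\infty$.*

**Proof** (i) By Lévy's extension, $\sum\mathbb P[A_j|\mathcal F_{j-1}]<\infty$ almost surely. Hence $S:=\sum q_j\mathbb 1_{E_j}<\infty$ almost surely. Choose $R$ with $\mathbb P[S>R]\le a/2$. Then $R\ge\mathbb E[S;S\le R]\ge(a/2)\sum q_j$.

(ii) We have $\pi_j:=\mathbb P[A_j]\to0$. Go through the indices with $\pi_j>0$ in order of decreasing $\pi_j$. Select $j$ unless an index $i$ selected earlier satisfies $|i-j|<6/\pi_j$. A rejected $j$ has $\pi_j\le\min\{\pi_i,6/|i-j|\}$ for some selected $i$. Therefore
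$$\sum_j\pi_j^2\le C\sum_{i\text{ selected}}\pi_i.$$

Any two selected indices $i<j$ satisfy $j-i\ge6/\pi_j$. The law of $(U_1,\dots,U_{2^j})$ given $A_j$ has relative entropy $\log(1/\pi_j)$ with respect to the uniform law. By superadditivity and symmetry, its marginal on the first $2^i$ coordinates has relative entropy at most $2^{i-j}\log(1/\pi_j)\le1/32$.

This marginal has density $f=\mathbb P[A_j|U_1,\dots,U_{2^i}]/\pi_j$. Pinsker's inequality gives $\mathbb E(1-f)_+\le1/8$, so $\mathbb P[f\ge1/2]\ge3/4$. Part (i), applied along the selected indices with $q_j=\pi_j/2$, shows that $\sum_{i\text{ selected}}\pi_i<\infty$. □
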